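\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[height=8.5in,width=6.2in,letterpaper]{geometry}
\usepackage[sort&compress,numbers]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corr}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\half}{\tfrac{1}{2}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\dn}{dn}

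\begin{document}
\title{On the optimal rate of fixed-point iterations\\ for the matrix square root}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sra (\textit{arXiv:1507.08366}) proved, without using commutativity, that a fixed-point iteration derived from the S-divergence converges linearly to the square root of a positive definite matrix. For condition number $\kappa$ and accuracy $\epsilon$, his bound calls for order $\kappa\log(1/\epsilon)$ steps. We show that, after doubling the step and varying one scalar parameter, $\lceil\log(16\kappa)\log(9/\epsilon)/(2\pi^2)\rceil$ steps suffice from every positive semidefinite starting point. The modified iteration is an instance of Riccati ADI. We find its exact contraction constant on the whole cone, for the S-divergence as well as the Thompson metric. We then prove that \emph{this rate is optimal}: no order-preserving iteration whose formulas read the input matrix equally often has a smaller contraction constant, even locally. Without order preservation, every iteration made of stable steps that read the input a bounded number of times still needs order $\log\kappa\,\log(1/\epsilon)$ steps. For singular matrices, the error after $k$ steps improves from order $1/k$ to $O(e^{-\pi\sqrt k})$.
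\end{abstract}

\section{Introduction}
The fastest iterations for the square root of a positive definite matrix $A$ are relatives of Newton's method~\citep[Ch.~6]{higham08}. They must be started at prescribed matrices. A different kind of method applies a map that fixes $A^{1/2}$ and attracts all positive definite matrices to it. Such a method can refine an arbitrary approximation, and it damps errors made in earlier steps. This paper determines how fast methods of the second kind can be.

Our starting point is the convergence theorem of \citet{sra15} for the iteration
\begin{equation}
  \label{eq:sra}
  X_0=\half(A+I),\qquad X_{k+1}=[(X_k+A)^{-1}+(X_k+I)^{-1}]^{-1},
\end{equation}
which goes back to \citet{ando81}. The theorem asserts linear convergence in the S-divergence. Its proof gives, on an order interval and in the Thompson metric, the contraction constant
\begin{equation}
  \label{eq:gamma}
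  \gamma=\frac{1+\norm{A}}{1+\norm{A}+2\min(\lambda_{\min}(A),1)}\ \ge\ \frac{\kappa+1}{\kappa+3},
\end{equation}
where $\kappa$ is the condition number of $A$. We replace $\gamma^k$ by the Zolotarev number $Z_k(\kappa)$, which satisfies
\begin{equation}
  \label{eq:zbounds}
  \exp\Bigl(-\frac{2\pi^2k}{\log\kappa}\Bigr)\le Z_k(\kappa)\le 4\exp\Bigl(-\frac{2\pi^2k}{\log(16\kappa)}\Bigr).
\end{equation}
Our results are as follows.
\begin{list}{$\blacktriangleright$}{\leftmargin=1em}
\setlength{\itemsep}{0pt}
\item A modification of~\eqref{eq:sra}, at no greater cost per step, contracts the Thompson metric by $Z_k(\kappa)$ and the S-divergence by $Z_k(\kappa)^2$ in $k$ steps. This holds for all pairs of positive definite matrices (Theorem~\ref{thm:convg}).
\item The constant $Z_k(\kappa)$ is \emph{exactly optimal} among order-preserving iterations in whose formulas $A$ occurs $k$ times in total. These formulas may be chosen with full knowledge of $A$ (Theorem~\ref{thm:opt}).
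\item The step count $\log\kappa\,\log(1/\epsilon)$ is optimal up to a constant factor among all iterations whose steps are stable and contain $A$ a bounded number of times (Theorem~\ref{thm:stable}).
\end{list}
The modified map is known in the theory of Riccati equations, and its Thompson constant can also be derived from published results, as we explain below. To our knowledge, the two optimality theorems are new, as are the eigenvalue-wise inequality~\eqref{eq:tanh} and the resulting sharp constant for the S-divergence.

We do not claim to outrun scaled Newton methods from their prescribed starting points. They can, however, be used to evaluate our contraction with $\log_2\log(16\kappa)+\log_2\log(9/\epsilon)+O(1)$ matrix operations, and this construction is optimal to within two operations (Proposition~\ref{prop:cost}).

\subsection{Summary of existing methods}
We list the work closest to ours. Broader accounts are given in~\citep{higham08,ianna11}.
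\begin{enumerate}
\setlength{\itemsep}{0pt}
\item \textbf{First-order methods}: \citet{jain} prove a linear rate for gradient descent on $\norm{X^2-A}_F^2$, with a step count that scales as $\kappa^{3/2}$. They also prove a lower bound of order $\kappa$ for that method with a fixed step size. \citet{weberSra} view~\eqref{eq:sra} as a convex-concave procedure, for which they prove a general $O(1/k)$ bound; see also~\citep{chengWeber}.
\item \textbf{Newton-like}: The simplified Newton iteration is unstable for ill-conditioned matrices~\citep{high86}. Its stable coupled forms, and the Zolotarev iterations of \citet{gawlik}, need a number of steps that is doubly logarithmic in $\kappa$ and $1/\epsilon$. They see $A$ only through their initial values. To refine an approximation that does not commute with $A$, \citet{gks} solve a Sylvester equation in each step and prove local convergence.
\item \textbf{Continued fractions and ADI}: With unit shift, our map generates the continued fraction of \citet{raissouli}; see~\citep{anMoTr83} for related network iterations. With general shifts it is the quadratic ADI step of \citet{wong} for the equation $A-X^2=0$. Quadratic ADI is equivalent to a subspace iteration with Cayley transforms~\citep{linSim,radi}, and Lemma~\ref{lem:cayley} is a form of this fact. Zolotarev's parameters are classical for ADI~\citep{beckTown}, and were used in continued fractions for the square root in~\citep{idk}.
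\item \textbf{Contraction of Riccati maps}: For symplectic linear fractional maps, the Thompson contraction constant is given by Birkhoff's formula~\citep{livWoj,lawLim}. Together with Lemma~\ref{lem:cayley}, this yields the first inequality in~\eqref{eq:lip}. Other invariant distances are treated in~\citep{koufany,leeLim}. An inequality of the shape~\eqref{eq:tanh}, for linear maps and Hilbert's metric, appears in~\citep{cohen}.
\item \textbf{Low-rank approximation}: \citet{moussa} shows that Zolotarev numbers are the least relative errors of low-rank approximations to the Cauchy kernel. This limits what a single step can do, and we use it in Proposition~\ref{prop:cost}. It does not give Theorems~\ref{thm:opt} and~\ref{thm:stable}, because the relevant rank can grow exponentially when steps are composed.
\end{enumerate}

\section{Geometric Optimization}
We work with real symmetric $n\times n$ matrices. We write $\pp^n$ for the positive definite ones, $\norm{\cdot}$ for the operator norm, and $S=A^{1/2}$. Except in Corollary~\ref{cor:sing} and the example preceding it, we assume $A\succ0$.

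The matrix $S$ minimizes $\delta_S^2(X,A)+\delta_S^2(X,I)$, where
\[
  \delta_S^2(X,Y)=\log\det\bigl(\tfrac{X+Y}{2}\bigr)-\half\log\det(XY)
\]
is the S-divergence~\citep{ssdiv}. Iteration~\eqref{eq:sra} comes from the stationarity condition of this problem. For any $\mu>0$, the pair $(A,I)$ may be replaced by $(\mu^{-1}A,\mu I)$ without changing the minimizer. This gives the maps
\begin{equation}
  \label{eq:G}
  \Gc_\mu(X)=[(X+\mu^{-1}A)^{-1}+(X+\mu I)^{-1}]^{-1}.
\end{equation}
We call $\mu$ the \emph{shift}. A constant shift amounts to the rescaling of $A$ suggested in~\citep{sra15}.

For $X,Y\succ0$, let $\sigma_1(X,Y)\ge\dots\ge\sigma_n(X,Y)$ be the numbers $|\log\lambda|$, as $\lambda$ runs over the eigenvalues of $X^{-1}Y$. They are invariant under congruence, and they determine both the Thompson metric and the S-divergence:
\begin{equation}
  \label{eq:dist}
  \delta_T=\sigma_1,\qquad
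  \delta_S^2=\sum_i\log\cosh\frac{\sigma_i}{2}=2\sum_i\artanh\Bigl(\tanh^2\frac{\sigma_i}{4}\Bigr).
\end{equation}
We use the Cayley transform centred at $S$,
\[
  C(X)=(W-I)(W+I)^{-1},\qquad W=S^{-1/2}XS^{-1/2}.
\]
We have $\norm{C(X)}\le1$ for $X\succeq0$, and $\norm{C(X)}=\tanh(\delta_T(X,S)/2)$ for $X\succ0$. One recovers $W$ from $U=C(X)$ as $W=w(U):=(I+U)(I-U)^{-1}$. The following inequality is the geometric basis of our convergence theorem.

\begin{theorem}
  \label{thm:schwarz}
  Let $B,U,V$ be symmetric matrices of norm less than one, and put $\theta=\norm{B}^2$. For every $i$,
  \[
    \tanh\tfrac14\sigma_i\bigl(w(BUB),w(BVB)\bigr)\le\theta\,\tanh\tfrac14\sigma_i\bigl(w(U),w(V)\bigr).
  \]
\end{theorem}
\begin{proof}
  Assume $\theta>0$, since otherwise there is nothing to prove. We first reduce to $B=\sqrt\theta I$. Set
  \[
    \Delta(U,V)=(I-U^2)^{-1/2}(U-V)(I-V^2)^{-1/2}.
  \]
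  From $w(U)-w(V)=2(I-U)^{-1}(U-V)(I-V)^{-1}$ we get $2\Delta(U,V)=Y-Y^{-T}$, where $Y=w(U)^{1/2}w(V)^{-1/2}$. A singular value decomposition of $Y$ shows that the singular values of $\Delta(U,V)$ are $\sinh\half\sigma_i(w(U),w(V))$. Since $B^2\preceq\theta I$,
  \[
    \theta^{-1}B(I-\theta^2U^2)B=\theta^{-1}B^2-\theta BU^2B\preceq I-(BUB)^2 .
  \]
  Hence $L_U=\theta^{-1/2}(I-(BUB)^2)^{-1/2}B(I-\theta^2U^2)^{1/2}$ has norm at most one, and so has $L_V$. The identity $\Delta(BUB,BVB)=L_U\Delta(\theta U,\theta V)L_V^T$ now gives
  \begin{equation}
    \label{eq:reduce}
    \sigma_i\bigl(w(BUB),w(BVB)\bigr)\le\sigma_i\bigl(w(\theta U),w(\theta V)\bigr).
  \end{equation}

  Put $W_1=w(U)$ and $W_2=w(V)$. Then $w(\theta U)=f(W_1)$ and $w(\theta V)=f(W_2)$, where
  \[
    f(x)=\frac{cx+1}{x+c}=c-\frac{c^2-1}{x+c},\qquad c=\frac{1+\theta}{1-\theta}.
  \]
  Fix $\tau\ge0$ and $\lambda=e^\tau$. On $x>0$, the ratio
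  \[
    \frac{f(\lambda x)}{f(x)}=1+\frac{(c^2-1)(\lambda-1)}{c(\lambda x+x^{-1})+c^2+\lambda}
  \]
  is largest at $x=\lambda^{-1/2}$. Its value there is $f(\sqrt\lambda)^2=e^{\tau'}$, where $\tanh(\tau'/4)=\theta\tanh(\tau/4)$. Thus $f(e^\tau W_2)\preceq e^{\tau'}f(W_2)$.

  Let $n_+$ count positive eigenvalues. For $P_1,P_2\succ0$, simultaneous diagonalization by congruence shows that $n_+(P_2^{-1}-P_1^{-1})=n_+(P_1-P_2)$. Therefore
  \[
    n_+\bigl(f(W_1)-e^{\tau'}f(W_2)\bigr)\le n_+\bigl(f(W_1)-f(e^\tau W_2)\bigr)=n_+(W_1-e^\tau W_2).
  \]
  Adding the same inequality with $W_1$ and $W_2$ exchanged, we find
  \[
    \#\{j:\sigma_j(f(W_1),f(W_2))>\tau'\}\le\#\{j:\sigma_j(W_1,W_2)>\tau\}.
  \]
  For $\tau=\sigma_i(W_1,W_2)$ the right side is less than $i$, so $\sigma_i(f(W_1),f(W_2))\le\tau'$. Combine this with~\eqref{eq:reduce}.
\end{proof}

To choose the shifts we need Zolotarev's solution of a scalar problem. For $0<a<b$ and $\kappa=b^2/a^2$, define
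\begin{equation}
  \label{eq:zol}
  Z_k(\kappa)=\min_{\mu_1,\dots,\mu_k>0}\ \max_{a\le s\le b}\psi(s)^2,\qquad \psi(s)=\prod_{j=1}^k\frac{s-\mu_j}{s+\mu_j}.
\end{equation}
The minimum is attained at the \emph{Zolotarev shifts} $\mu_j=b\dn\bigl((2j-1)\mathrm K/(2k)\bigr)$, where the Jacobi function $\dn$ and the complete elliptic integral $\mathrm K$ have modulus $\sqrt{1-1/\kappa}$. The optimal $\psi$ takes the values $\pm\sqrt{Z_k(\kappa)}$ with alternating signs at $k+1$ points of $[a,b]$, including $a$ and $b$; see~\citep[\S3.1]{moussa}. The upper bound in~\eqref{eq:zbounds} is~\citep[Cor.~3.2]{beckTown}. The lower bound follows by averaging $\log\psi^2$ over $[a,b]$ with respect to $ds/s$, because $\log\bigl(\frac{s-\mu}{s+\mu}\bigr)^2$ is negative and has integral $-\pi^2$ over $(0,\infty)$ in this measure.

\subsection{Algorithm for matrix square root}
Suppose $a^2I\preceq A\preceq b^2I$. We reflect the iterate through its image under~\eqref{eq:G}:
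\begin{center}
  \fbox{\begin{minipage}[c]{0.9\linewidth}
    Choose any $X_0\succeq0$ and shifts $\mu_1,\dots,\mu_k$, and compute
    \begin{equation}
      \label{eq:alg}
      X_j=\Tc_{\mu_j}(X_{j-1}),\qquad \Tc_\mu(X):=2\Gc_\mu(X)-X,\qquad j=1,\dots,k.
    \end{equation}
  \end{minipage}}
\end{center}
Three observations will be useful.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item Put $M=\half(\mu^{-1}A+\mu I)$, $D=\half(\mu^{-1}A-\mu I)$ and $Y=X+M$. Then $\Gc_\mu(X)=(Y-D)(2Y)^{-1}(Y+D)=\half(Y-DY^{-1}D)$, so
\begin{equation}
  \label{eq:mob}
  \Tc_\mu(X)=M-D(X+M)^{-1}D .
\end{equation}
A step takes one Cholesky factorization, one triangular solve and one symmetric product.
\item The map $\Tc_\mu$ preserves the order in $X$, by~\eqref{eq:mob}, and in $A$, by~\eqref{eq:G}.
\item Formula~\eqref{eq:mob} and the next lemma hold, with the same proofs, when $\mu$ is a positive definite matrix that is a function of $A$. We need such shifts only for Proposition~\ref{prop:cost}.
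\end{enumerate}

\begin{lemma}
  \label{lem:cayley}
  Let $Q=(S-\mu I)(S+\mu I)^{-1}$. If $X\succeq0$, then $\Tc_\mu(X)\succ0$ and $C(\Tc_\mu(X))=Q\,C(X)\,Q$.
\end{lemma}
\begin{proof}
  The matrices $\tilde M=MS^{-1}$, $\tilde D=DS^{-1}$ and $E=2(I-Q^2)^{-1}$ are functions of $A$, and
  \[
    \tilde M+I=E,\qquad \tilde D=QE,\qquad \tilde M-I=Q^2E .
  \]
  Let $W=S^{-1/2}XS^{-1/2}$ and $W'=S^{-1/2}\Tc_\mu(X)S^{-1/2}=\tilde M-\tilde D(W+\tilde M)^{-1}\tilde D$. Given a vector $v$, put $u=(W+\tilde M)^{-1}\tilde Dv$. Then $W'v=\tilde Mv-\tilde Du$ and $Wu=\tilde Dv-\tilde Mu$, whence
  \[
    (W'-I)v=QE(Qv-u)=Q(W-I)u,\qquad (W+I)u=QE(v-Qu)=Q(W'+I)v .
  \]
  It follows that $W'-I=QC(X)Q\,(W'+I)$. As $\norm{QC(X)Q}<1$, we obtain $W'=w(QC(X)Q)\succ0$.
\end{proof}

\begin{theorem}[Convergence]
  \label{thm:convg}
  Let $\Tc=\Tc_{\mu_k}\circ\dots\circ\Tc_{\mu_1}$, let $\psi$ be the product in~\eqref{eq:zol}, and put $\theta=\norm{\psi(S)}^2<1$.
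  \begin{enumerate}[(i)]
  \item For all $X,Y\succ0$ and every $i$,
  \begin{equation}
    \label{eq:tanh}
    \tanh\tfrac14\sigma_i(\Tc(X),\Tc(Y))\le\theta\,\tanh\tfrac14\sigma_i(X,Y).
  \end{equation}
  \item The map $\Tc$ fixes $S$, and for all $X,Y\succ0$,
  \begin{equation}
    \label{eq:lip}
    \delta_T(\Tc(X),\Tc(Y))\le\theta\,\delta_T(X,Y),\qquad
    \delta_S^2(\Tc(X),\Tc(Y))\le\theta^2\,\delta_S^2(X,Y).
  \end{equation}
  Neither constant can be lowered, even for $Y=S$.
  \item For every $X_0\succeq0$, we have $\delta_T(X_k,S)\le2\artanh\theta$.
  \item For the Zolotarev shifts, $\theta\le Z_k(\kappa)$. In particular, if $0<\epsilon\le1$, then $e^{-\epsilon}S\preceq X_k\preceq e^{\epsilon}S$ for every $X_0\succeq0$, provided that
  \[
    k\ge\frac{\log(16\kappa)\,\log(9/\epsilon)}{2\pi^2}.
  \]
  \end{enumerate}
\end{theorem}
\begin{proof}
  By Lemma~\ref{lem:cayley},
  \begin{equation}
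    \label{eq:linear}
    C(\Tc(X))=B\,C(X)\,B,\qquad B=\psi(S).
  \end{equation}
  Thus $\Tc(S)=S$, and (i) is Theorem~\ref{thm:schwarz}. By convexity, $\artanh(\alpha t)\le\alpha\artanh t$ for $\alpha,t\in[0,1)$. Applying this with $\alpha=\theta$ and $\alpha=\theta^2$, we get~\eqref{eq:lip} from~\eqref{eq:tanh} and~\eqref{eq:dist}.

  The derivative of $\Tc$ at $S$ is $H\mapsto BHB$, which has $\theta$ as an eigenvalue. For $X=S+tH+o(t)$ and $t\downarrow0$,
  \begin{equation}
    \label{eq:local}
    \delta_T(X,S)=t\norm{S^{-1/2}HS^{-1/2}}+o(t),\qquad
    \delta_S^2(X,S)=\tfrac{t^2}{8}\norm{S^{-1/2}HS^{-1/2}}_F^2+o(t^2).
  \end{equation}
  Taking $H$ to be an eigenvector for $\theta$ proves that the constants are sharp.

  Part (iii) restates the bound $\norm{C(X_k)}\le\theta$, which follows from~\eqref{eq:linear}. Finally, the condition on $k$ in (iv) and~\eqref{eq:zbounds} give $\theta\le4\epsilon/9\le\tanh(\epsilon/2)$.
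\end{proof}

\noindent\emph{Remark 1:} Lemma~\ref{lem:cayley} also gives the exact rate of the unmodified iteration $X_{j+1}=\Gc_\mu(X_j)$ from any $X_0\succeq S$. This covers~\eqref{eq:sra}. If $S\preceq X\preceq(1+t)S$, then $0\preceq C(X)\preceq\frac{t}{2+t}I$, and hence $S\preceq\Tc_\mu(X)\preceq(1+\norm{Q}^2t)S$. Since $\Gc_\mu(X)=\half(X+\Tc_\mu(X))$, the error $\norm{S^{-1/2}X_jS^{-1/2}-I}$ shrinks in each step by at least the factor $\half(1+\norm{Q}^2)$. This factor is an eigenvalue of the derivative at $S$, so it is sharp. For the best constant shift it equals $1-2\kappa^{1/4}/(1+\kappa^{1/4})^2$, where $\kappa$ is the condition number.

\medskip
\noindent\emph{Remark 2:} Each $\Tc_\mu$ is nonexpansive in $\delta_T$. If every step is computed with a Thompson error of at most $\eta$, the final error in (iv) is therefore at most $\epsilon+k\eta$, whatever errors were present in $X_0$.

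\begin{example}
  For $A=0$, iteration~\eqref{eq:sra} produces $X_k=x_kI$ with $1/x_{k+1}=1/x_k+1/(1+x_k)$. Hence its error is at least $1/(k+2)$.
\end{example}

In the form~\eqref{eq:mob}, our iteration is also defined for singular $A$, since $M\succ0$ and $\Tc_\mu(X)\succeq\Tc_\mu(0)=AM^{-1}\succeq0$. Its error is much smaller.

\begin{corr}
  \label{cor:sing}
  Let $0\preceq A\preceq I$ and $k\ge1$, and use the $k$ Zolotarev shifts for $[4e^{-\pi\sqrt k},1]$. Then $\norm{X_k-A^{1/2}}\le10e^{-\pi\sqrt k}$ for every $X_0\succeq0$.
\end{corr}
\begin{proof}
  By continuity we may assume $A\succ0$. Put $a=4e^{-\pi\sqrt k}<1/5$. By~\eqref{eq:zbounds}, $\psi^2\le a$ on $[a,1]$, and $\psi^2\le1$ on $[0,a]$. From~\eqref{eq:linear} we have $C(X_k)\succeq-B^2$. Since $w$ preserves order,
  \[
    X_k\succeq S-2SB^2(I+B^2)^{-1}\succeq S-2aI .
  \]
  Let $\tilde S$ be obtained from $S$ by raising the eigenvalues below $a$ to $a$. Run the iteration for $\tilde S^2\succeq A$ from the same $X_0$, and call the result $\tilde X_k$. Order preservation and Theorem~\ref{thm:convg}(iii) give
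  \[
    X_k\preceq\tilde X_k\preceq\frac{1+a}{1-a}\tilde S\preceq S+\frac{2a}{1-a}I\preceq S+\frac{5a}{2}I.\qedhere
  \]
\end{proof}

\subsection{Optimality of the rate}
We now compare~\eqref{eq:alg} with other iterations that update a single matrix and keep $S$ fixed. We measure a step by the number of terms through which the residual $A-X^2$ enters it to first order.

\begin{defn}
  \label{def:width}
  A \emph{step of width $r$} for $A$ is a map $\Fc$ from a neighbourhood of $S$ into $\pp^n$ such that $\Fc(S)=S$ and
  \begin{equation}
    \label{eq:width}
    \Fc(X)=X+\sum_{l=1}^r u_l(S)\,(A-X^2)\,v_l(S)+o(\norm{X-S})
  \end{equation}
  for some real functions $u_l,v_l$. It is \emph{order-preserving} if $X\preceq Y$ implies $\Fc(X)\preceq\Fc(Y)$. As in~\citep[\S4.9]{higham08}, it is \emph{stable} if its derivative at $S$ has bounded powers.
\end{defn}

The functions $u_l,v_l$ are arbitrary. They may depend on $A$, and their evaluation is not charged.

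\begin{example}
  \label{eg:formula}
  Let $F(X,A)$ be a symmetric-valued formula built from $X$, $A$ and $I$ by real linear combinations, products and inverses. Suppose that $A$ occurs $r$ times in it and that $F(X,X^2)=X$ for $X$ near $S$. Expand $F(X,X^2+(A-X^2))$ to first order. Each occurrence of $A$ contributes one term of~\eqref{eq:width}, so $F(\cdot,A)$ has width $r$. Thus $\Gc_\mu$ and $\Tc_\mu$ have width one, and the gradient step $X+\eta((A-X^2)X+X(A-X^2))$ has width two. Riemannian gradient descent on $\delta_S^2(X,A)+\delta_S^2(X,I)$ also has width one, since its gradient contains $A$ once.
\end{example}

Choose an orthonormal basis in which $S=\operatorname{diag}(s_1,\dots,s_n)$, and let $e$ be the vector of ones. By~\eqref{eq:width}, the derivative of $\Fc$ at $S$ is entrywise multiplication by
\begin{equation}
  \label{eq:Phi}
  \Phi=ee^T-SP-PS,\qquad P_{ij}=\sum_{l=1}^ru_l(s_i)v_l(s_j),\qquad \rank P\le r .
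\end{equation}
Both $\Phi$ and $P$ are symmetric, because $\Fc$ has symmetric values. The step is stable exactly when $|\Phi_{ij}|\le1$ for all $i,j$. If it is order-preserving, then $\Fc(S+tee^T)\succeq S$ for small $t>0$, so $\Phi\succeq0$.

For steps $\Fc_1,\dots,\Fc_k$ with matrices $\Phi^{(1)},\dots,\Phi^{(k)}$, define the \emph{local contraction factor}
\[
  \ell=\limsup_{X\to S}\frac{\delta_T(\Fc_k\circ\dots\circ\Fc_1(X),S)}{\delta_T(X,S)}.
\]
Each matrix $H=e_ie_j^T+e_je_i^T$ is an eigenvector of all the derivatives, so~\eqref{eq:local} gives
\begin{equation}
  \label{eq:ell}
  \ell\ge\max_{i,j}\prod_{t=1}^k|\Phi^{(t)}_{ij}|.
\end{equation}
We bound $\ell$ only through~\eqref{eq:ell}. Our lower bounds therefore also hold when the error is measured by $\delta_S$ or by any norm.

\begin{theorem}[Order-preserving steps]
  \label{thm:opt}
  Let $N\ge1$.
  \begin{enumerate}[(i)]
  \item For every $A\succ0$ and every sequence of order-preserving steps whose widths sum to at most $N$, there are $N$ positive scalar shifts for which the constant $\theta$ of Theorem~\ref{thm:convg} satisfies $\theta\le\ell$.
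  \item For every $\kappa>1$ there is a matrix $A$ of size $N+1$ and condition number $\kappa$ for which every such sequence has $\ell\ge Z_N(\kappa)$.
  \end{enumerate}
\end{theorem}

Thus, for each input, the best global constant of~\eqref{eq:alg} equals the best local constant of any order-preserving method of the same total width. The worst case of this constant is exactly $Z_N(\kappa)$. The proof rests on the next lemma, which replaces one step of width $r$ by $r$ steps of~\eqref{eq:alg}. Its first part identifies the range of $P$ as a rational Krylov space; related descriptions of ADI residuals appear in~\citep{wolf,bertram}.

\begin{lemma}
  \label{lem:dom}
  Let $S=\operatorname{diag}(s_i)\succ0$, and let $P$ be symmetric of rank at most $r$. If $\Phi=ee^T-SP-PS\succeq0$, then there are $\mu_1,\dots,\mu_r>0$ such that
  \begin{equation}
    \label{eq:dom}
    \Phi_{ii}\ge\prod_{l=1}^r\Bigl(\frac{s_i-\mu_l}{s_i+\mu_l}\Bigr)^2\qquad\text{for all }i.
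  \end{equation}
\end{lemma}
\begin{proof}
  Additional shifts only decrease the right side, and the case $P=0$ is trivial. So assume $\rank P=r\ge1$, and let $\mathcal V$ be the range of $P$. If $z$ is orthogonal to $\mathcal V$ and to $e$, then $z^T\Phi z=0$. Since $\Phi\succeq0$, this forces $0=\Phi z=-PSz$, so $z$ is orthogonal to $S\mathcal V$. Therefore
  \begin{equation}
    \label{eq:krylov}
    S\mathcal V\subseteq\mathcal V+\R e .
  \end{equation}
  If $e\in\mathcal V$, then $\mathcal V$ contains $e,Se,S^2e,\dots$, and so there are at most $r$ distinct numbers $s_i$. Including all of them among the shifts makes the right side of~\eqref{eq:dom} zero.

  Suppose now that $e\notin\mathcal V$. Write $P=UKU^T$, where the columns of $U\in\R^{n\times r}$ form a basis of $\mathcal V$ and $K$ is symmetric. By~\eqref{eq:krylov}, $SU=ec^T-UJ$ for some $c\in\R^r$ and $J\in\R^{r\times r}$. Substitution gives
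  \[
    \Phi=\begin{bmatrix}e&U\end{bmatrix}\Gamma\begin{bmatrix}e&U\end{bmatrix}^T,\qquad
    \Gamma=\begin{bmatrix}1&-c^TK\\-Kc&JK+KJ^T\end{bmatrix}.
  \]
  The matrix $[\,e\ \ U\,]$ has independent columns, so $\Gamma\succeq0$. Define
  \[
    \chi(x)=\det(xI+J)=\prod_{l=1}^r(x+z_l),\qquad u(x)=(xI+J^T)^{-1}c,\qquad
    h(x)=\Gamma^{1/2}\begin{bmatrix}1\\u(x)\end{bmatrix}.
  \]
  If $\chi(s_i)\ne0$, the $i$th row of $U$ is $u(s_i)^T$, and hence $\Phi_{ii}=\norm{h(s_i)}^2$. From $c-J^Tu(x)=xu(x)$ we get
  \[
    h(x)^Th(y)=1-(x+y)\,u(x)^TKu(y).
  \]
  Thus $g=\chi h$, a vector of real polynomials of degree at most $r$, satisfies
  \begin{equation}
    \label{eq:para}
    g(x)^Tg(-x)=\chi(x)\chi(-x).
  \end{equation}
  In particular, $\norm{g(-x)}=|\chi(x)|$ on the imaginary axis.

  For $\eta>0$, let $z_l'$ have real part $|\operatorname{Re}z_l|+\eta$ and the same imaginary part as $z_l$. The vector function $g(-x)/\prod_l(x+z_l')$ is holomorphic on the closed right half-plane and at infinity. On the imaginary axis its norm is at most one. By the maximum principle, the same bound holds throughout the half-plane. Letting $\eta\to0$, we obtain $\norm{g(-s)}\le\prod_l(s+|z_l|)$ for $s>0$. If $\chi(s)\ne0$, the Cauchy--Schwarz inequality applied to~\eqref{eq:para} now yields
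  \[
    \norm{h(s)}\ge\frac{|\chi(-s)|}{\prod_l(s+|z_l|)}\ge\prod_{l=1}^r\frac{\bigl|s-|z_l|\bigr|}{s+|z_l|}.
  \]
  Take $\mu_l=|z_l|$ if $z_l\neq0$, and $\mu_l=1$ otherwise. This proves~\eqref{eq:dom} when $\chi(s_i)\ne0$. When $\chi(s_i)=0$, the number $s_i$ is one of the shifts, and the right side of~\eqref{eq:dom} vanishes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
  Apply Lemma~\ref{lem:dom} to each step and collect the shifts, adding arbitrary ones until there are $N$. Their product $\psi$ satisfies $\psi(s_i)^2\le\prod_t\Phi^{(t)}_{ii}\le\ell$ for all $i$, which is (i).

  For (ii), let the eigenvalues of $S$ be the $N+1$ alternation points of the optimal product in~\eqref{eq:zol}. By the standard alternation argument (Lemma~\ref{lem:alt} in the appendix), every product $\psi$ of $N$ factors has $\norm{\psi(S)}^2\ge Z_N(\kappa)$. Now use (i).
\end{proof}

Gradient methods need not preserve order. For them we have a bound of the same order in $k$ and $\kappa$.

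\begin{theorem}[Stable steps]
  \label{thm:stable}
  There is an absolute constant $c_0$ with the following property. For all $r,k\ge1$ and $\kappa\ge4$ there is a matrix $A\succ0$, of condition number at most $\kappa$, for which any $k$ stable steps of width $r$ have
  \[
    \ell\ge\exp\bigl(-c_0r^4k/\log\kappa\bigr).
  \]
  Hence reducing the error by the factor $\epsilon$ for all such matrices takes at least $\log\kappa\,\log(1/\epsilon)/(c_0r^4)$ steps.
\end{theorem}
\begin{proof}
  See the appendix. We show there that a stable step acts strongly on only $O(r)$ dyadic pieces of the spectrum, and that its typical gain on each piece is bounded in terms of $r$.
\end{proof}

\noindent\emph{Remark 3:} A step that converges superlinearly on perturbations commuting with $A$ has $\Phi_{ii}=0$ for all $i$. For the matrix of Theorem~\ref{thm:stable}, Lemma~\ref{lem:across} shows that such a step can be stable only if $26r\ge\lfloor\half\log_2\kappa\rfloor$. So no fixed formula as in Example~\ref{eg:formula} is both superlinear in this sense and stable for all $A$. The instability that \citet{high86} found for simplified Newton iterations cannot be repaired within this class.

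\medskip
Width is not the same as arithmetic cost, because a program can reuse intermediate results. The optimal arithmetic cost can also be identified. Call a matrix product, or a linear solve with a matrix right-hand side, an \emph{operation}, and let real linear combinations be free. We work in exact arithmetic.

\begin{prop}
  \label{prop:cost}
  Fix $0<a<b$, $\kappa=b^2/a^2$ and an integer $d\ge0$.
  \begin{enumerate}[(i)]
  \item A composition of $2^d$ steps~\eqref{eq:alg} with optimal shifts, which has $\theta\le Z_{2^d}(\kappa)$ whenever $a^2I\preceq A\preceq b^2I$, can be evaluated with $d+2$ operations.
  \item Suppose that a fixed sequence of $d$ operations on $X,A,I$ defines, for every $2\times2$ matrix with $a^2I\preceq A\preceq b^2I$, a symmetric-valued map near $A^{1/2}$ that fixes $A^{1/2}$. Then $\ell\ge Z_{2^d}(\kappa)$ for at least one such $A$.
  \end{enumerate}
\end{prop}
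\begin{proof}
  See the appendix. Part (i) uses the optimally scaled Newton iterate (see~\citep{gawlik} for its history) as a matrix shift, and part (ii) uses the theorem of \citet{moussa}.
\end{proof}

\section{Numerical values of the bounds}
Table~\ref{tab} shows how many steps the various bounds require for an error reduction of $10^{-12}$. Its entries are evaluations of the formulas above; we report no floating-point experiments. The second row refers to the relative error of Remark~1, and the other rows to $\delta_T$. The gap between the last two rows comes only from the estimates~\eqref{eq:zbounds}, since the exact upper and lower bounds coincide.

\begin{table}[h]
  \centering
  \begin{tabular}{lrrr}
    \hline
     & $\kappa=10^4$ & $\kappa=10^8$ & $\kappa=10^{16}$\\
    \hline
    Iteration~\eqref{eq:sra}, best scaling, bound~\eqref{eq:gamma} & $1.4\times10^5$ & $1.4\times10^9$ & $1.4\times10^{17}$\\
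    Iteration~\eqref{eq:sra}, best scaling, Remark 1 & $153$ & $1396$ & $1.4\times10^5$\\
    Iteration~\eqref{eq:alg}, best constant shift & $69$ & $691$ & $6.9\times10^4$\\
    Iteration~\eqref{eq:alg}, Zolotarev shifts & $18$ & $32$ & $59$\\
    Lower bound, order-preserving steps of width one & $13$ & $26$ & $52$\\
    \hline
  \end{tabular}
  \caption{Step counts for reducing the error by the factor $10^{-12}$.}
  \label{tab}
\end{table}

\section{Conclusions}
Reflection and varying shifts reduce the dependence on $\kappa$ in Sra's convergence theorem from linear to logarithmic, and the contraction then holds on the whole cone. The resulting constant is exactly the best possible for order-preserving steps of a given total width. The step count is the best possible, up to a constant factor, for stable steps of bounded width. We have not determined the sharp constant for stable steps, or its true dependence on the width. The two theorems on optimality do not cover methods that carry several matrices from step to step, or line searches that make a step nondifferentiable at the solution.

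{\small\setlength{\bibsep}{3pt}
\begin{thebibliography}{99}

\bibitem[Anderson et~al.(1983)]{anMoTr83}
W.~N. Anderson, T.~D. Morley, and G.~E. Trapp.
Ladder networks, fixpoints, and the geometric mean.
\emph{Circuits Systems Signal Process.}, 2:259--268, 1983.

\bibitem[Ando(1981)]{ando81}
T.~Ando.
Fixed points of certain maps on positive semidefinite operators.
In \emph{Functional Analysis and Approximation}, pages 29--38. Birkh\"auser, 1981.

\bibitem[Beckermann and Townsend(2017)]{beckTown}
B.~Beckermann and A.~Townsend.
On the singular values of matrices with displacement structure.
\emph{SIAM J. Matrix Anal. Appl.}, 38:1227--1248, 2017.

\bibitem[Benner et~al.(2018)]{radi}
P.~Benner, Z.~Bujanovi\'c, P.~K\"urschner, and J.~Saak.
RADI: a low-rank ADI-type algorithm for large scale algebraic Riccati equations.
\emph{Numer. Math.}, 138:301--330, 2018.

\bibitem[Bertram and Fa{\ss}bender(2020)]{bertram}
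C.~Bertram and H.~Fa{\ss}bender.
Riccati ADI: existence, uniqueness and new iterative methods.
\emph{arXiv:2004.11212}, 2020.

\bibitem[Cheng and Weber(2024)]{chengWeber}
A.~Cheng and M.~Weber.
Structured regularization for constrained optimization on the SPD manifold.
\emph{arXiv:2410.09660}, 2024.

\bibitem[Cohen and Fausti(2023)]{cohen}
S.~N. Cohen and E.~Fausti.
Hyperbolic contractivity and the Hilbert metric on probability measures.
\emph{arXiv:2309.02413}, 2023.

\bibitem[Gao et~al.(2026)]{gks}
B.~Gao, D.~Kressner, and M.~Shao.
A mixed precision algorithm for the matrix square root.
\emph{arXiv:2607.12430}, 2026.

\bibitem[Gawlik(2019)]{gawlik}
E.~S. Gawlik.
Zolotarev iterations for the matrix square root.
\emph{SIAM J. Matrix Anal. Appl.}, 40:696--719, 2019.

\bibitem[Higham(1986)]{high86}
N.~J. Higham.
Newton's method for the matrix square root.
\emph{Math. Comp.}, 46:537--549, 1986.

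\bibitem[Higham(2008)]{higham08}
N.~J. Higham.
\emph{Functions of Matrices: Theory and Computation}. SIAM, 2008.

\bibitem[Iannazzo(2011)]{ianna11}
B.~Iannazzo.
The geometric mean of two matrices from a computational viewpoint.
\emph{arXiv:1201.0101}, 2011.

\bibitem[Ingerman et~al.(2000)]{idk}
D.~Ingerman, V.~Druskin, and L.~Knizhnerman.
Optimal finite difference grids and rational approximations of the square root I. Elliptic problems.
\emph{Comm. Pure Appl. Math.}, 53:1039--1066, 2000.

\bibitem[Jain et~al.(2017)]{jain}
P.~Jain, C.~Jin, S.~M. Kakade, and P.~Netrapalli.
Global convergence of non-convex gradient descent for computing matrix squareroot.
In \emph{AISTATS}, 2017. arXiv:1507.05854.

\bibitem[Koufany(2002)]{koufany}
K.~Koufany.
Contractions of angles in symmetric cones.
\emph{Publ. Res. Inst. Math. Sci.}, 38:227--243, 2002.

\bibitem[K\H{o}v\'ari et~al.(1954)]{kst}
T.~K\H{o}v\'ari, V.~T. S\'os, and P.~Tur\'an.
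On a problem of K.~Zarankiewicz.
\emph{Colloq. Math.}, 3:50--57, 1954.

\bibitem[Lawson and Lim(2007)]{lawLim}
J.~Lawson and Y.~Lim.
A Birkhoff contraction formula with applications to Riccati equations.
\emph{SIAM J. Control Optim.}, 46:930--951, 2007.

\bibitem[Lee and Lim(2008)]{leeLim}
H.~Lee and Y.~Lim.
Invariant metrics, contractions and nonlinear matrix equations.
\emph{Nonlinearity}, 21:857--878, 2008.

\bibitem[Lin and Simoncini(2015)]{linSim}
Y.~Lin and V.~Simoncini.
A new subspace iteration method for the algebraic Riccati equation.
\emph{Numer. Linear Algebra Appl.}, 22:26--47, 2015.

\bibitem[Liverani and Wojtkowski(1994)]{livWoj}
C.~Liverani and M.~P. Wojtkowski.
Generalization of the Hilbert metric to the space of positive definite matrices.
\emph{Pacific J. Math.}, 166:339--355, 1994.

\bibitem[Moussa(2019)]{moussa}
J.~E. Moussa.
Minimax separation of the Cauchy kernel.
\emph{arXiv:1909.06911}, 2019.

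\bibitem[Ra\"issouli and Leazizi(2003)]{raissouli}
M.~Ra\"issouli and F.~Leazizi.
Continued fraction expansion of the geometric matrix mean and applications.
\emph{Linear Algebra Appl.}, 359:37--57, 2003.

\bibitem[Sra(2015)]{sra15}
S.~Sra.
On the matrix square root via geometric optimization.
\emph{arXiv:1507.08366}, 2015.

\bibitem[Sra(2016)]{ssdiv}
S.~Sra.
Positive definite matrices and the S-divergence.
\emph{Proc. Amer. Math. Soc.}, 144:2787--2797, 2016.

\bibitem[Weber and Sra(2022)]{weberSra}
M.~Weber and S.~Sra.
On a class of geodesically convex optimization problems solved via Euclidean MM methods.
\emph{arXiv:2206.11426}, 2022.

\bibitem[Wolf and Panzer(2013)]{wolf}
T.~Wolf and H.~K.~F. Panzer.
The ADI iteration for Lyapunov equations implicitly performs $\mathcal H_2$ pseudo-optimal model order reduction.
\emph{arXiv:1309.3985}, 2013.

\bibitem[Wong and Balakrishnan(2007)]{wong}
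N.~Wong and V.~Balakrishnan.
Fast positive-real balanced truncation via quadratic alternating direction implicit iteration.
\emph{IEEE Trans. Comput.-Aided Design Integr. Circuits Syst.}, 26:1725--1731, 2007.

\end{thebibliography}
}

\appendix
\section{Technical details}

\subsection*{Alternation}
\begin{lemma}
  \label{lem:alt}
  Let $\psi$ and $\tilde\psi$ be products of $N$ factors as in~\eqref{eq:zol}. Suppose that $\psi$ takes the values $\pm t$, where $t>0$, with alternating signs at points $0<x_0<\dots<x_N$. Then $\max_i|\tilde\psi(x_i)|\ge t$.
\end{lemma}
\begin{proof}
  Otherwise $\psi-\tilde\psi$ alternates strictly in sign at these points, so it has $N$ positive zeros. Its numerator
  \[
    \prod_j(x-\mu_j)(x+\tilde\mu_j)-\prod_j(x+\mu_j)(x-\tilde\mu_j)
  \]
  is an odd polynomial of degree less than $2N$. It has at least $2N+1$ zeros and therefore vanishes identically, a contradiction.
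\end{proof}

\subsection*{Stable steps}
Fix $r,k,\kappa$ as in Theorem~\ref{thm:stable}, and put
\[
  m=\lfloor\half\log_2\kappa\rfloor,\qquad q=(r+1)^2,\qquad \nu=(8k)^q,\qquad
  E_\alpha=\{2^\alpha(1+i/\nu):i=0,\dots,\nu-1\}.
\]
Let $S$ be diagonal, with the points of $E_0\cup\dots\cup E_{m-1}$ as simple eigenvalues. Then $A=S^2$ has condition number less than $4^m\le\kappa$. We index matrix entries by these eigenvalues, so that~\eqref{eq:Phi} reads
\[
  \phi(x,y)=1-(x+y)\,p(x,y),\qquad \rank p\le r .
\]

\begin{lemma}
  \label{lem:across}
  Suppose $|\phi|\le1$, and let $\varepsilon_\alpha=\max_{x,y\in E_\alpha}(1-\phi(x,y))$. Then $\sum_{\alpha=0}^{m-1}\varepsilon_\alpha\le26r$.
\end{lemma}
\begin{proof}
  Let $(x_\alpha,y_\alpha)$ attain $\varepsilon_\alpha$. The $m\times m$ matrix
  \[
    \Xi_{\alpha\beta}=2\sqrt{x_\alpha y_\beta}\;p(x_\alpha,y_\beta)
    =\bigl(1-\phi(x_\alpha,y_\beta)\bigr)\frac{2\sqrt{x_\alpha y_\beta}}{x_\alpha+y_\beta}
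  \]
  has rank at most $r$. If $|\alpha-\beta|=l$, the larger of $x_\alpha,y_\beta$ is at least $2^{l-1}$ times the smaller. Hence $0\le\Xi_{\alpha\beta}\le2\min(1,2^{(3-l)/2})$. All row and column sums are therefore at most $2\bigl(5+2/(1-2^{-1/2})\bigr)<24$, and so $\norm{\Xi}\le24$. On the diagonal, $x_\alpha/y_\alpha\in[\half,2]$, which gives $\Xi_{\alpha\alpha}\ge\frac{2\sqrt2}{3}\varepsilon_\alpha$. Consequently $\frac{2\sqrt2}{3}\sum_\alpha\varepsilon_\alpha\le\tr\Xi\le r\norm{\Xi}\le24r$.
\end{proof}

The next proof uses the counting argument of~\citep{kst} to find a submatrix on which $\phi$ is uniformly small.

\begin{lemma}
  \label{lem:within}
  Let $(x,y)$ be uniformly distributed on $E_\alpha\times E_\alpha$. For $1/\nu\le h\le1$,
  \[
    \Pr\bigl[\,|\phi(x,y)|<\half(h/8)^{2r}\bigr]\le2h^{1/q}.
  \]
\end{lemma}
\begin{proof}
  By rescaling, assume $\alpha=0$. Call a pair \emph{small} if it satisfies the inequality in brackets, and let $\delta$ be the probability of being small. Draw $x_0,\dots,x_r,y_0,\dots,y_r$ independently and uniformly from $E_0$. By two applications of Jensen's inequality, all $q$ pairs $(x_i,y_j)$ are small with probability at least $\delta^q$. Two independent points are at distance less than $h$ with probability at most $2h+1/\nu\le3h$. So the probability that this happens for two of the $x_i$, or for two of the $y_j$, is at most $3qh$.

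  Suppose that $\delta^q>3qh$. Then there is a choice in which all pairs are small and both lists are $h$-separated. Sort the lists, and let $K_{ij}=1/(x_i+y_j)$. The formula for the inverse of a Cauchy matrix gives
  \[
    |(K^{-1})_{ji}|=\frac{\prod_{l}(x_i+y_l)(x_l+y_j)}{(x_i+y_j)\prod_{l\ne i}|x_i-x_l|\prod_{l\ne j}|y_j-y_l|}
    \le\frac{4^{2r+1}h^{-2r}}{i!\,(r-i)!\,j!\,(r-j)!}.
  \]
  Summing, we get $\sum_{i,j}|(K^{-1})_{ji}|\le4(8/h)^{2r}$. The matrix $R_{ij}=\phi(x_i,y_j)K_{ij}$ has entries of modulus less than $\frac14(h/8)^{2r}$. Hence every absolute column sum of $K^{-1}R$ is less than one, and $K-R$ is invertible. But $K-R=[p(x_i,y_j)]$ has size $r+1$ and rank at most $r$, a contradiction. Thus $\delta^q\le3qh\le2^qh$, since $q\ge4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
  Let $\phi_1,\dots,\phi_k$ belong to the $k$ steps. Summing Lemma~\ref{lem:across} over the steps, we find an index $\alpha$ for which the numbers $\varepsilon^{(t)}=\max_{E_\alpha\times E_\alpha}(1-\phi_t)\ge0$ satisfy
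  \begin{equation}
    \label{eq:budget}
    \sum_{t=1}^k\varepsilon^{(t)}\le26rk/m .
  \end{equation}
  Let $\Ac=\{t:\varepsilon^{(t)}>\half\}$. For $t\notin\Ac$ we have $\phi_t\ge1-\varepsilon^{(t)}\ge\exp(-2\varepsilon^{(t)})$ on all of $E_\alpha\times E_\alpha$.

  For $t\in\Ac$, let $\tau_t(x,y)\in[0,\infty]$ be the least $\tau$ with $|\phi_t(x,y)|\ge\half8^{-2r}e^{-2rq\tau}$. Put $T=\log(8k)$, and let $(x,y)$ be uniform on $E_\alpha\times E_\alpha$. Lemma~\ref{lem:within} with $h=e^{-q\tau}$ gives
  \[
    \Pr[\tau_t>\tau]\le2e^{-\tau}\qquad(0\le\tau\le T).
  \]
  So the probability that some $\tau_t$ exceeds $T$ is at most $1/4$. Also, $\min(\tau_t,T)$ has mean at most $2$. By Markov's inequality, $\sum_{t\in\Ac}\min(\tau_t,T)$ exceeds $4|\Ac|$ with probability at most $1/2$. Hence some pair $(x,y)$ has $\sum_{t\in\Ac}\tau_t\le4|\Ac|$. For this pair,
  \[
    -\sum_{t\in\Ac}\log|\phi_t(x,y)|\le(\log2+2r\log8+8rq)\,|\Ac|\le10rq\,|\Ac|\le20rq\sum_{t\in\Ac}\varepsilon^{(t)}.
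  \]
  Including the steps outside $\Ac$, and using~\eqref{eq:ell} and~\eqref{eq:budget}, we obtain
  \[
    \ell\ge\prod_{t=1}^k|\phi_t(x,y)|\ge\exp\bigl(-520\,r^2(r+1)^2k/m\bigr).
  \]
  Since $m\ge\frac14\log_2\kappa$, the theorem follows.
\end{proof}

\subsection*{Arithmetic cost}
\begin{proof}[Proof of Proposition~\ref{prop:cost}]
  (i) Start from $\beta_0=\sqrt{b/a}$ and $R_0=\sqrt{ab}\,I$, and put
  \[
    \beta_{i+1}=\sqrt{\half(\beta_i+\beta_i^{-1})},\qquad R_{i+1}=\frac{R_i+R_i^{-1}A}{2\beta_{i+1}} .
  \]
  Then $R_i=S\rho_i(S)$, where $\rho_0(s)=\sqrt{ab}/s$ and $\rho_{i+1}=(\rho_i+1/\rho_i)/(2\beta_{i+1})$. By induction, $\rho_i$ is an odd rational function of degree at most $2^i$, it maps $[a,b]$ into $[\beta_i^{-1},\beta_i]$, and it takes the two extreme values alternately at $2^i+1$ points. Indeed, $\rho_{i+1}$ is maximal at the extreme points of $\rho_i$ and minimal wherever $\rho_i=1$.

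  Thus $\zeta=(1-\rho_d)/(1+\rho_d)$ has $2^d$ distinct zeros $\mu_j\in(a,b)$, has degree at most $2^d$, and satisfies $\zeta(s)\zeta(-s)=1$. It follows that $\zeta=\pm\psi$ for the product $\psi$ with these shifts. By Lemma~\ref{lem:alt}, this product is optimal in~\eqref{eq:zol}. For the matrix shift $\mu=R_d$, Lemma~\ref{lem:cayley} has $Q=\zeta(S)$. Comparison with~\eqref{eq:linear} shows that $\Tc_{R_d}$ is the composition of the maps $\Tc_{\mu_j}$. Computing $R_i^{-1}A$ for $i=1,\dots,d$ takes $d$ operations, and~\eqref{eq:mob} takes two more.

  (ii) Let $F(X,A)$ be the computed map. The rational identity $F(X,X^2)=X$ holds on an open set of symmetric matrices, and hence wherever the program is defined. As in Example~\ref{eg:formula}, the sum in~\eqref{eq:width} is the derivative of $F$ with respect to its second argument at $(S,A)$, applied to $A-X^2$.

  At $(S,A)$, each intermediate result is a rational function of $S$. Its derivative with respect to the second argument is a sum of terms $H\mapsto u(S)Hv(S)$, with rational functions $u,v$ that do not depend on $A$. Let $\mathcal U$ be the span of the left factors $u$ that have occurred so far. Initially $\mathcal U$ consists of the constants. Linear combinations do not enlarge it. Each of the operations $G_1G_2$, $G_1^{-1}G_2$ and $G_1G_2^{-1}$ enlarges it at most to $\mathcal U+g\,\mathcal U$, where $g(S)$ is $G_1$, $G_1^{-1}$ and $G_1G_2^{-1}$ respectively. So $\dim\mathcal U\le2^d$ at the end, and $F$ has width $r=2^d$ with functions $u_l,v_l$ that are continuous on $[a,b]$ and independent of $A$.

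  By~\citep[Thm.~1]{moussa}, any real functions $u_l,v_l$ on $[a,b]$ satisfy
  \[
    \sup_{x,y\in[a,b]}\Bigl|1-(x+y)\sum_{l=1}^ru_l(x)v_l(y)\Bigr|\ge Z_r(\kappa).
  \]
  Take $A=\operatorname{diag}(x^2,y^2)$ for a maximizing pair $(x,y)$, and apply~\eqref{eq:ell}.
\end{proof}

\end{document}
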